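# Learning the Darcy Coefficient at the Minimax Rate with an Algorithm Layer

Claude

*Autonomous unpublished manuscript*

## Abstract

In Darcy's problem, one learns the coefficient $a$ of the equation $-\nabla\cdot(a\nabla u)=f$ from $n$ noisy values of a single solution. It is a standard model for regression through a PDE solver. For coefficients of Sobolev smoothness $\alpha$, the optimal rate for predicting $u$ is known. The optimal rate for recovering $a$ has remained open, with best known bound $n^{-(\alpha-1)/(2\alpha+d+2)}$. We show that in every dimension $d\ge2$ the minimax $L^2$ rate is
$$n^{-\alpha/(2\alpha+d+3)}$$
up to a logarithmic factor. That factor is absent when the critical points of $u$ are nondegenerate, and it is necessary when they contain a hypersurface. Our estimator corrects an end-to-end fit with an unrolled gradient flow. Its risk is determined by the convergence, stability and sensitivity of this algorithm layer.

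## 1 Introduction

Many learning tasks in science concern a quantity that is observed only through a solver. The permeability of a rock, for example, is inferred from pressure measurements. The permeability defines an energy, the pressure minimizes that energy, and the labels are noisy values of the minimizer. Such a model can be trained end to end, but the object of interest is the hidden energy.

The standard instance is **Darcy's problem**, in which the energy is $\frac12\int a|\nabla v|^2-\int fv$ and the source $f>0$ is known. For $a\in H^\alpha$, Nickl, van de Geer and Wang [2] showed that the minimizer can be predicted at rate $n^{-(\alpha+1)/(2\alpha+d+2)}$, and that this is optimal. For the coefficient they obtained $n^{-(\alpha-1)/(2\alpha+d+2)}$. We know of neither a faster estimator nor a matching lower bound. This leaves the question:

> *How accurately can the coefficient of the energy be learned from noisy values of one minimizer?*

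Our analysis resembles that of Chen, Zhang, Reisinger and Song [1], who study a learned quadratic energy followed by an unrolled algorithm. They first show that a small end-to-end loss confines the energy to a neighborhood of the truth. Within that neighborhood, they bound the statistical error by the convergence, stability and sensitivity of the algorithm.

Their energy is finite-dimensional and is probed by isotropic random linear terms. Ours is infinite-dimensional and is probed by one fixed source, so some directions are much harder to see than others. The rate depends on how many such directions there are.

**Summary of results.** Let $\beta=\alpha/(2\alpha+d+3)$.

- **Which rate?** On every smooth domain and for every smooth positive source, the minimax risk lies between constant multiples of $n^{-\beta}$ and $(\log n/n)^\beta$. A linear inverse problem of order $t$ has exponent $\alpha/(2\alpha+2t+d)$, so Darcy's problem has statistical order $3/2$.
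- **Is the logarithm real?** Both ends are attained. The rate is $n^{-\beta}$ when critical points are uniformly nondegenerate. It is $(\log n/n)^\beta$ when a solution has a ridge, as happens on a spherical shell.
- **What about worst-case stability?** We prove $\|a-\bar a\|\le C\|u_a-u_{\bar a}\|^{\alpha/(\alpha+2)}$ and show that the exponent is sharp. Even this inequality, combined with the optimal prediction rate, misses the minimax rate by a power of $n$.

**Contributions and limitations.** To our knowledge, this is the first determination of the minimax exponent for the Darcy coefficient. We need no knowledge of $a$ on the boundary. We assume that $\alpha$ is a known integer larger than $d/2+2$, and we do not address the computational cost of the initial fit. For classes covered by neither geometric case above, the logarithmic gap remains.

**Related theoretical works.** Rates for Darcy's problem are usually derived by combining a regression bound with a deterministic stability estimate. This is the route taken for penalized least squares [2, 5] and for Bayesian methods [3, 4, 6]. Deterministic stability is studied in [7, 8, 9]. Operator learning [14, 15, 16] uses many sources and has the solution operator as its target.

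Several of our ingredients are classical. Solving for $a$ along the gradient lines of $u$ goes back to Richter [7]. Chavent and Kunisch [10] noted that perturbations along and across these lines have different effects. Nickl and Paternain [11] used the transport structure to show that some linear functionals of $a$ have zero Fisher information. Our estimator is a one-step correction in the sense of Le Cam. Its bias is controlled by a commutator of the type used by Friedrichs and by DiPerna and Lions [12]. The half derivative gained in its noise term resembles velocity averaging [13].

## 2 Setting: Darcy's Equation as a Reasoning Module

Let $D\subset\mathbb R^d$, $d\ge2$, be a bounded smooth domain, rescaled to have volume one. Let $f\in C^\infty(\bar D)$ be known and strictly positive. We write $\|\cdot\|$ for the norm of $L^2(D)$, $\|\cdot\|_s$ for that of $H^s(D)$, and $\|\cdot\|_\infty$ for the supremum norm. Put $L_av=-\nabla\cdot(a\nabla v)$ and
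$$
u_a=\arg\min_{v\in H^1_0(D)}\ \frac12\int_D a|\nabla v|^2-\int_D fv,\qquad\text{so that}\qquad L_au_a=f .
$$

**Problem setting.** Fix an integer $\alpha>d/2+2$ and constants $0<\mu<1<B$. The unknown coefficient lies in
$$
\mathcal F=\{a\in H^\alpha(D):\ \|a\|_\alpha\le B,\ a\ge\mu\}.
$$
We observe
$$
Y_i=u_a(X_i)+\xi_i,\qquad i=1,\dots,n,
$$
together with the $X_i$. The $X_i$ are uniform on $D$, the $\xi_i$ are standard Gaussian, and all are independent. For $\mathcal F'\subseteq\mathcal F$, the minimax risk is
$$
\mathfrak M_n(\mathcal F')=\inf_{\hat a}\sup_{a\in\mathcal F'}\big(\mathbb E\|\hat a-a\|^2\big)^{1/2}.
$$

The geometry of the solution enters through
$$
V_a(\varepsilon)=\int_D\frac{dx}{\varepsilon+|\nabla u_a(x)|}.
$$
We distinguish two cases.

- For $\gamma>0$, the **nondegenerate class** $\mathcal F_\gamma$ consists of those $a\in\mathcal F$ with $|\nabla u_a|+\sigma_{\min}(\nabla^2u_a)\ge\gamma$ on $\bar D$. Here $\sigma_{\min}$ is the smallest singular value.
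- A **ridge** of $u_a$ is a nonempty piece of smooth hypersurface in $D$ on which $\nabla u_a=0$.

Unless stated otherwise, constants $c,C>0$ depend only on $D,f,\alpha,\mu,B$.

## 3 Properties of the Algorithm Layer

The layer is built from a preliminary coefficient $\bar a\in\mathcal F$, which we call the pilot. Let $\bar u=u_{\bar a}$, and define
$$
b=\frac{\bar a\nabla\bar u}{f},\qquad T\rho=\rho-b\cdot\nabla\rho=-\frac1f\nabla\cdot(\rho\,\bar a\nabla\bar u).
$$
If $a=\bar a(1+\rho)$, then $T\rho$ equals $f^{-1}L_{\bar a}(\bar u-u_a)$ to first order. The layer recovers $\rho$ from the residual $\bar u-u_a$ in two steps.

The first step smooths. Fix $k\in C_c^\infty$ of the open unit ball, with integral one and vanishing moments of orders $1,\dots,\alpha-1$. Set
$$
k_\varepsilon=\varepsilon^{-d}k(\cdot/\varepsilon),\qquad D_\varepsilon=\{x\in D:\operatorname{dist}(x,\partial D)>\varepsilon\},\qquad S_\varepsilon g=\mathbf 1_{D_\varepsilon}\,(k_\varepsilon*g).
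$$

The second step runs gradient ascent on $\bar u$ and accumulates its input along the path. Let $\Phi_t$ be the flow of $b$. For a depth $\tau\in(0,\infty]$, set
$$
R_\tau g(x)=\int_0^\tau e^{-t}g(\Phi_tx)\,dt .
$$

The layer is
$$
\mathrm{Alg}^\tau_\varepsilon w=R_\tau S_\varepsilon\big(f^{-1}L_{\bar a}w\big).
$$
Integration by parts shows that it is an integral operator, and so it extends to all $w\in L^2(D)$. Its kernel is
$$
K(x,y)=\int_0^\tau e^{-t}\kappa_{\Phi_tx}(y)\,dt,\qquad 
\kappa_z=\mathbf 1_{D_\varepsilon}(z)\,L_{\bar a}\big[k_\varepsilon(z-\cdot)/f\big].\tag{1}
$$

The next three lemmas hold for all $\bar a\in\mathcal F$, all $\tau$, and all $\varepsilon\le\varepsilon_0$, where $\varepsilon_0\le1/2$ is a small constant. They are proved in Appendix A.

**(I) Convergence** describes how quickly the layer inverts $T$ as its depth grows.

**Lemma 3.1.** *For $\rho\in C^1(\bar D)$ and $g\in L^2(D)$,*
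$$
\|R_\tau T\rho-\rho\|\le Ce^{-\tau/2}\|\rho\|,\qquad \|R_\tau g\|\le C\|g\|.
$$
*If $g$ vanishes on $D_\varepsilon$, then $\|R_\tau g\|\le C\varepsilon\|g\|$.*

**(II) Stability** describes the response to a perturbation of the input. The operator norm governs adversarial perturbations, and the Hilbert–Schmidt norm governs independent noise.

**Lemma 3.2.** *We have*
$$
\|\mathrm{Alg}^\tau_\varepsilon\|_{\rm op}\le C\varepsilon^{-2},\qquad 
\|\mathrm{Alg}^\tau_\varepsilon\|_{\rm HS}^2\le C\varepsilon^{-d-3}\,V_{\bar a}(\varepsilon).
$$
*Moreover, $V_{\bar a}(\varepsilon)\le C\log(1/\varepsilon)$. If $\bar a\in\mathcal F_\gamma$, then $V_{\bar a}(\varepsilon)\le C_\gamma$, a constant that also depends on $\gamma$.*

**(III) Sensitivity** describes the effect of the algorithm parameter $\varepsilon$.

**Lemma 3.3.** *For $\rho\in H^\alpha(D)$,*
$$
\|R_\tau S_\varepsilon T\rho-R_\tau T\rho\|\le C\big(\varepsilon^\alpha\|\rho\|_\alpha+\varepsilon\|T\rho\|\big).
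$$

Table 1 compares these bounds with those obtained by treating $R_\tau$ as an arbitrary bounded operator.

| Analysis | Smoothing bias | Variance | Resulting rate |
|---|---|---|---|
| Using only $\lVert R_\tau\rVert_{\rm op}\le C$ | $\varepsilon^{\alpha-1}$ | $\varepsilon^{-d-4}/n$ | $n^{-(\alpha-1)/(2\alpha+d+2)}$ |
| Using Lemmas 3.2 and 3.3 | $\varepsilon^{\alpha}$ | $\varepsilon^{-d-3}/n$ | $n^{-\alpha/(2\alpha+d+3)}$ |

*Table 1. Orders in $\varepsilon$ and $n$, omitting logarithms and the error of the pilot.*

The first row gives the rate of [2]. The second improves on it for two reasons. Smoothing nearly commutes with $T$, so $R_\tau$ recovers the derivative that $T$ loses. Also, a typical trajectory crosses about $1/\varepsilon$ smoothing windows and averages their independent errors.

## 4 Approximation Ability

How close must the pilot be for one correction to suffice? For $a,\bar a\in\mathcal F$, write
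$$
\rho=\frac{a-\bar a}{\bar a},\qquad w=\bar u-u_a,\qquad \lambda=\|w\|^{1/(\alpha+1)} .
$$
The following lemma plays the part of Lemma 4.2 in [1]. Its bound on $\|\rho\|$ is essentially the stability estimate of [2], which we use only to localize.

**Lemma 4.1 (Small Prediction Error ⇒ Accurate Linearization).**
$$
\|\rho\|+\|T\rho\|\le C\lambda^{\alpha-1},\qquad \|f^{-1}L_{\bar a}w-T\rho\|\le C\lambda^{\alpha}.
$$

Combined with convergence and sensitivity, it bounds the error of the layer on noiseless input.

**Lemma 4.2 (Low Sensitivity ⇒ Small Bias).** *For $\varepsilon\le\varepsilon_0$,*
$$
\|\mathrm{Alg}^\tau_\varepsilon w-\rho\|\le C\big(e^{-\tau/2}+\varepsilon^\alpha+\lambda^\alpha\big).
$$

The pilot now contributes $\lambda^\alpha$, although its own error bound is $\lambda^{\alpha-1}$. A first consequence improves the Hölder exponent $(\alpha-1)/(\alpha+1)$ of Lemma 4.1.

**Proposition 4.1 (Sharp Worst-Case Stability).** *For all $a,\bar a\in\mathcal F$,*
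$$
\|a-\bar a\|\le C\|u_a-u_{\bar a}\|^{\alpha/(\alpha+2)}.
$$
*The inequality fails for every larger exponent.*

The proofs are in Appendix B, apart from sharpness, which is in Appendix D.

## 5 Estimation Ability

Suppose that $a$ is known to lie in $\mathcal F'\subseteq\mathcal F$. Split the sample into two halves.

1. **Fit end to end.** On the first half, choose $\bar a$ by least squares over a finite net of $\mathcal F'$, specified in Appendix C. This gives
$$
\mathbb E\|u_{\bar a}-u_a\|^2\le Cn^{-2(\alpha+1)/(2\alpha+d+2)}.\tag{2}
$$
Any other $\mathcal F'$-valued pilot satisfying (2) may be used.

2. **Apply the layer to the residuals.** With $I$ the index set of the second half, output
$$
\hat a=\bar a\,(1+\hat\rho),\qquad 
\hat\rho(x)=\frac1{|I|}\sum_{i\in I}K(x,X_i)\big(\bar u(X_i)-Y_i\big).\tag{3}
$$

**Main result.** Each property of the layer contributes one term to the risk.

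**Theorem 5.1.** *Let $V(\varepsilon)=\sup_{a\in\mathcal F'}V_a(\varepsilon)$. For $n\ge4$, $\varepsilon\le\varepsilon_0$ and $a\in\mathcal F'$,*
$$
\mathbb E\|\hat a-a\|^2\le C\Big(
\underbrace{e^{-\tau}}_{\text{convergence}}
+\underbrace{\frac{V(\varepsilon)}{n\,\varepsilon^{d+3}}}_{\text{stability}}
+\underbrace{\varepsilon^{2\alpha}}_{\text{sensitivity}}
+\underbrace{n^{-2\alpha/(2\alpha+d+2)}}_{\text{pilot}}\Big).
$$
*In particular, with $\beta=\alpha/(2\alpha+d+3)$,*
$$
\mathfrak M_n(\mathcal F)\le C\Big(\frac{\log n}{n}\Big)^{\beta},\qquad 
\mathfrak M_n(\mathcal F_\gamma)\le C_\gamma\,n^{-\beta}.
$$

*Proof sketch.* Given the pilot, $\hat\rho$ is an average of independent terms with mean $\mathrm{Alg}^\tau_\varepsilon w$. Lemma 4.2 bounds its bias, and the Hilbert–Schmidt estimate bounds its variance. We then average over the pilot using (2). The full proof is in Appendix C. ∎

**Trade-off between bandwidth and depth.** The bandwidth balances stability against sensitivity. Depth has no statistical cost in the bound, because Lemma 3.2 is uniform in $\tau$. Depth $\tau=\log n$ is enough.

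**Standard stability analysis.** Inserting the optimal prediction rate into the sharp inequality of Proposition 4.1 gives the exponent
$$
\frac{\alpha(\alpha+1)}{(\alpha+2)(2\alpha+d+2)} .
$$
It is smaller than $\beta$, because
$$
(\alpha+2)(2\alpha+d+2)-(\alpha+1)(2\alpha+d+3)=\alpha+d+1>0 .
$$
Thus no $L^2$ Hölder stability estimate on $\mathcal F$, composed with the prediction rate, gives the exponent $\beta$. Such an argument allows all of the prediction error to lie in the least visible directions. Independent noise puts only a small part of it there.

## 6 Can Another Learner Do Better?

The exponent cannot be improved, even if the coefficient is known outside a small set and is known to be close to a given smooth function.

**Theorem 6.1.** *Let $a_*\in C^\infty(\bar D)$ satisfy $\min a_*>\mu$ and $\|a_*\|_\alpha<B$. Let $U\subseteq D$ be open and nonempty, let $\delta>0$, and put*
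$$
\mathcal N=\{a\in\mathcal F:\ a-a_*\in C_c^\infty(U),\ \|a-a_*\|_\alpha\le\delta\}.
$$
*For all large $n$,*
$$
\mathfrak M_n(\mathcal N)\ge c\,n^{-\beta}.
$$
*If $u_{a_*}$ has a ridge in $U$, then $\mathfrak M_n(\mathcal N)\ge c\,(\log n/n)^\beta$. Here $c$ may also depend on $a_*,U,\delta$.*

*Proof sketch.* We perturb $a_*$ on tubes of width $\varepsilon$ that follow the gradient lines of $u_{a_*}$. Each perturbation oscillates across its tube and varies slowly along it. Its effect on the solution is smaller than its own norm by a factor $\varepsilon^2$. There is room for order $\varepsilon^{1-d}$ disjoint tubes. Near a ridge, there is room for that many at each of order $\log(1/\varepsilon)$ distances from the ridge. Assouad's lemma turns these counts into the two bounds. Appendix D gives the proof, including the nonlinear interaction between tubes. ∎

**Corollary 6.1.** *As $n\to\infty$, the following hold.*

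1. *For every $D$ and $f$, $\ c\,n^{-\beta}\le\mathfrak M_n(\mathcal F)\le C(\log n/n)^\beta$.*
2. *If some $a_*$ as in Theorem 6.1 has a solution with only nondegenerate critical points, then $\mathfrak M_n(\mathcal F_\gamma)\asymp n^{-\beta}$ for all small $\gamma$.*
3. *If some such $a_*$ has a solution with a ridge, then $\mathfrak M_n(\mathcal F)\asymp(\log n/n)^\beta$.*

*Proof.* Combine Theorems 5.1 and 6.1, taking $a_*\equiv1$ in part 1. In part 2, the map $a\mapsto u_a$ is continuous into $C^2(\bar D)$ by Lemma A.1. Hence $\mathcal N\subseteq\mathcal F_\gamma$ for small $\delta$ and $\gamma$. ∎

For examples, take $f\equiv a_*\equiv1$. On a ball the solution is a concave quadratic, so part 2 applies. On a spherical shell it is radial and attains its maximum on a sphere, so part 3 applies. The perturbations are compactly supported, so the lower bounds also cover the common model in which $a=1$ near $\partial D$.

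## 7 Conclusion and Discussion

Darcy's problem with one source has three different orders. Prediction gains one derivative, worst-case inversion loses two, and statistical inversion loses three halves. The last figure appears once the pilot has localized the problem and the stability of the correcting layer is measured against random noise.

We leave open adaptation to unknown smoothness, and whether a suitably tuned Gaussian posterior attains the rate. It would also be useful to know how the rate improves with each additional source, since a tube hidden from one source is generally visible to another.

## A Proof of Algorithm Properties

We use standard Sobolev embedding, extension and interpolation on smooth domains. In particular:

- $H^{\alpha-2}\subset C(\bar D)$, because $\alpha-2>d/2$.
- For $s>d/2$, multiplication by an $H^s$ function is bounded on $H^j$ for $0\le j\le s$.
- $\|1/a\|_\alpha\le C$ for $a\in\mathcal F$.

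We first collect some properties of solutions.

**Lemma A.1.** *The following hold uniformly over $a\in\mathcal F$, with $u=u_a$.*

1. *For integers $1\le s\le\alpha$ and $v\in H_0^1$, we have $\|v\|_{s+1}\le C\|L_av\|_{s-1}$. Hence $\|u\|_{\alpha+1}+\|u\|_{C^3}\le C$. The map $a\mapsto u_a$ is continuous from $(\mathcal F,\|\cdot\|_\infty)$ to $C^2(\bar D)$.*
2. *On $\bar D$, $\ 0\le u\le C\operatorname{dist}(\cdot,\partial D)$ and $a|\nabla u|^2+fu\ge c$. On $\partial D$, $\nabla u$ points strictly inward.*
3. *For all $s>0$, $\ |\{|\nabla u|\le s\}|\le Cs$. If $a\in\mathcal F_\gamma$, this measure is at most $C_\gamma s^2$.*

*Proof.* (1) The energy estimate gives $\|v\|_1\le C\|L_av\|$. We have
$$
-\Delta v=a^{-1}(L_av+\nabla a\cdot\nabla v).
$$
Regularity for the Dirichlet Laplacian [17] therefore gives
$$
\|v\|_{j+2}\le C(\|L_av\|_j+\|v\|_{j+1}),\qquad 0\le j\le\alpha-1,
$$
and the estimate follows by induction. The energy estimate also gives $\|u_a-u_{a'}\|_1\le C\|a-a'\|_\infty$. Interpolating with the $H^{\alpha+1}$ bound gives continuity into $H^\alpha\subset C^2(\bar D)$.

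(2) By the strong maximum principle and Hopf's lemma [17], $u>0$ in $D$ and its inward normal derivative is positive on $\partial D$. Thus $a|\nabla u|^2+fu>0$ on $\bar D$. The lower bound is uniform by part 1, since $\mathcal F$ is compact in the supremum norm. The upper bound on $u$ follows from its bounded gradient.

(3) We have $-a\Delta u=f+\nabla a\cdot\nabla u$. Together with part 2, this gives $s_0,c_1>0$ such that
$$
|\nabla u(x)|\le s_0\quad\Longrightarrow\quad \Delta u(x)\le-c_1\ \text{ and }\ \operatorname{dist}(x,\partial D)\ge c_1 .
$$
Partition $\mathbb R^d$ into cubes of a small fixed side. Any cube meeting $\{|\nabla u|\le s_0\}$ lies in $D$. By the $C^3$ bound, it has an index $j$ such that $\partial_j^2u\le-c_1/(2d)$ throughout the cube. On each segment of the cube in direction $j$, the set $\{|\partial_ju|\le s\}$ then has length at most $4ds/c_1$. Fubini's theorem proves the claim for $s\le s_0$. For larger $s$ it follows from $|D|=1$.

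Now let $a\in\mathcal F_\gamma$ and $s\le\min(1,s_0,\gamma/2)$. Shrink the cubes so that $\nabla^2u$ varies by at most $\gamma/4$ in operator norm on each. On a cube meeting $\{|\nabla u|\le s\}$,
$$
|\nabla u(x)-\nabla u(y)|\ge\gamma|x-y|/4 .
$$
The part of the set in that cube has diameter at most $8s/\gamma$. The total measure is therefore at most $C_\gamma s^d\le C_\gamma s^2$. Larger $s$ are again trivial. ∎

By Lemma A.1, $\|b\|_\alpha\le C$, the field $b$ is $C^2$, and it points inward on $\partial D$. For $t\ge0$, $\Phi_t$ is therefore a diffeomorphism of $D$ onto a subset of $D$. Since $\nabla\cdot(fb)=-f$, Liouville's formula gives
$$
f(\Phi_tx)\det\nabla\Phi_t(x)=e^{-t}f(x).
$$
Changing variables, we obtain for all measurable $g\ge0$
$$
\int_Dg(\Phi_tx)\,dx\le Ce^{t}\int_Dg .\tag{4}
$$

**Proof of Lemma 3.1.** By (4), $\|g\circ\Phi_t\|\le Ce^{t/2}\|g\|$. Minkowski's inequality gives $\|R_\tau g\|\le C\|g\|$.

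Next,
$$
\frac d{dt}\big[e^{-t}\rho(\Phi_tx)\big]=-e^{-t}(T\rho)(\Phi_tx).
$$
Thus $R_\tau T\rho=\rho-e^{-\tau}\rho\circ\Phi_\tau$ for finite $\tau$, and $R_\infty T\rho=\rho$. This proves the convergence bound.

Finally, $D\setminus D_\varepsilon\subseteq\{\bar u\le C_1\varepsilon\}$ for a constant $C_1$. If $\varepsilon_0$ is small, Lemma A.1(2) gives $b\cdot\nabla\bar u\ge c$ on the latter set. The function $\bar u$ is nonnegative and nondecreasing along the flow. So if $\Phi_tx\notin D_\varepsilon$, the whole path up to time $t$ lies in that set, and
$$
C_1\varepsilon\ge\bar u(\Phi_tx)\ge ct .
$$
When $g$ vanishes on $D_\varepsilon$, only times $t\le C\varepsilon$ contribute to $R_\tau g$. Minkowski's inequality gives the last claim. ∎

**Proof of Lemma 3.2.** By (1),
$$
|\kappa_z(y)|\le C\varepsilon^{-d-2}\,\mathbf 1\{|y-z|\le\varepsilon\}.\tag{5}
$$
Young's convolution inequality and Lemma 3.1 give the operator norm bound.

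For the Hilbert–Schmidt norm, define the discounted time that a trajectory spends near its starting point:
$$
\theta(z)=\int_0^\infty e^{-s}\,\mathbf 1\{|\Phi_sz-z|\le2\varepsilon\}\,ds .
$$
By (5) and the semigroup property of the flow,
$$
\begin{aligned}
\int_DK(x,y)^2\,dy
&\le C\varepsilon^{-d-4}\int_0^\infty\!\!\int_0^\infty e^{-t-t'}\mathbf 1\{|\Phi_tx-\Phi_{t'}x|\le2\varepsilon\}\,dt\,dt'\\
&=2C\varepsilon^{-d-4}\int_0^\infty e^{-2t}\,\theta(\Phi_tx)\,dt .
\end{aligned}
$$
Integrating in $x$ and using (4),
$$
\|\mathrm{Alg}^\tau_\varepsilon\|_{\rm HS}^2\le C\varepsilon^{-d-4}\int_D\theta .\tag{6}
$$

We claim that
$$
\theta(z)\le\frac{C\varepsilon}{\varepsilon+G},\qquad G=|\nabla\bar u(z)|.\tag{7}
$$
Since $\theta\le1$, we may assume $G\ge\varepsilon$. We have
$$
\Big|\frac d{ds}\nabla\bar u(\Phi_sz)\Big|\le C|\nabla\bar u(\Phi_sz)|,
$$
so Gronwall's inequality gives $|\nabla\bar u(\Phi_sz)|\ge e^{-Cs}G$. Hence
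$$
\bar u(\Phi_sz)-\bar u(z)=\int_0^s\frac{\bar a|\nabla\bar u|^2}{f}(\Phi_tz)\,dt\ge c\min(s,1)\,G^2 .
$$
Suppose $|\Phi_sz-z|\le2\varepsilon$. Taylor's theorem, applied to a $C^2$ extension of $\bar u$, bounds the left side by $2\varepsilon G+C\varepsilon^2\le C\varepsilon G$. Thus $\min(s,1)\le C_2\varepsilon/G$ for a constant $C_2$.

If $C_2\varepsilon/G<1$, only times $s\le C_2\varepsilon/G$ contribute to $\theta(z)$. Otherwise $\theta(z)\le1\le C_2\varepsilon/G$. This proves (7), and (6) now gives the Hilbert–Schmidt bound.

To bound $V_{\bar a}$, split $D$ into the set $\{|\nabla\bar u|\le\varepsilon\}$ and the sets $\{s<|\nabla\bar u|\le2s\}$ for $s=\varepsilon,2\varepsilon,4\varepsilon,\dots$ up to a constant. By Lemma A.1(3), each of these $O(\log(1/\varepsilon))$ sets contributes at most $C$. On $\mathcal F_\gamma$ they contribute at most $C_\gamma\varepsilon$ and $C_\gamma s$ respectively, and the sum is bounded. ∎

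**Proof of Lemma 3.3.** Extend $\rho$ and $b$ boundedly to $H^\alpha(\mathbb R^d)$, and put $\rho_\varepsilon=k_\varepsilon*\rho$. The Fourier transform $\hat k$ is a Schwartz function. The moment conditions therefore give
$$
|\nabla\hat k(\zeta)|\le C|\zeta|^{\alpha-1},\qquad |\hat k(\zeta)-1|\le C\min(1,|\zeta|^\alpha).
$$
By Plancherel's theorem,
$$
\|\rho_\varepsilon-\rho\|\le C\varepsilon^\alpha\|\rho\|_\alpha,\qquad 
\|\rho_\varepsilon-\rho\|_1\le C\varepsilon^{\alpha-1}\|\rho\|_\alpha .\tag{8}
$$

Consider the commutator $q=k_\varepsilon*(b\cdot\nabla\rho)-b\cdot\nabla\rho_\varepsilon$. Up to a constant factor,
$$
\hat q(\zeta)=\int\big(\hat k(\varepsilon\zeta)-\hat k(\varepsilon\zeta')\big)\,\hat b(\zeta-\zeta')\cdot i\zeta'\,\hat\rho(\zeta')\,d\zeta' .
$$
The mean value theorem gives
$$
|\hat k(\varepsilon\zeta)-\hat k(\varepsilon\zeta')|\,|\zeta'|
\le C\varepsilon^\alpha\big(|\zeta-\zeta'|^\alpha|\zeta'|+|\zeta-\zeta'|\,|\zeta'|^\alpha\big).
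$$
Since $\alpha>d/2+1$, Cauchy–Schwarz gives $\int|\zeta||\hat g(\zeta)|\,d\zeta\le C\|g\|_{H^\alpha(\mathbb R^d)}$. Young's inequality for $L^1*L^2$ now yields
$$
\|q\|_{L^2(\mathbb R^d)}\le C\varepsilon^\alpha\|b\|_\alpha\|\rho\|_\alpha\le C\varepsilon^\alpha\|\rho\|_\alpha .\tag{9}
$$

We have $k_\varepsilon*T\rho=T\rho_\varepsilon-q$ on $\mathbb R^d$. On $D_\varepsilon$, the convolution uses only values in $D$. Therefore, on $D$,
$$
S_\varepsilon T\rho-T\rho=T(\rho_\varepsilon-\rho)-\mathbf 1_{D_\varepsilon}q-\mathbf 1_{D\setminus D_\varepsilon}T\rho_\varepsilon .
$$
Apply $R_\tau$, and use the three statements of Lemma 3.1 on the three terms. The result has norm at most
$$
C\|\rho_\varepsilon-\rho\|+C\|q\|+C\varepsilon\big(\|T\rho\|+\|\rho_\varepsilon-\rho\|_1\big).
$$
Estimates (8) and (9) finish the proof. ∎

## B Approximation Ability

**Proof of Lemma 4.1.** Let $h=a-\bar a=\bar a\rho$. From $L_au_a=L_{\bar a}\bar u=f$ we obtain the exact identities
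$$
L_aw=-\nabla\cdot(h\nabla\bar u)=f\,T\rho,\qquad 
L_{\bar a}w=f\,T\rho+\nabla\cdot(h\nabla w).\tag{10}
$$
Since $\|w\|_{\alpha+1}\le C$, we have $\lambda\le C$, and interpolation gives
$$
\|w\|_s\le C\lambda^{\alpha+1-s},\qquad0\le s\le\alpha+1 .
$$
The first identity in (10) gives $\|T\rho\|\le C\|w\|_2\le C\lambda^{\alpha-1}$. As $\rho=R_\infty T\rho$, the same bound holds for $\|\rho\|$ and for $\|h\|$.

Interpolating with $\|h\|_\alpha\le2B$ gives
$$
\|h\|_1\le C\lambda^{(\alpha-1)^2/\alpha}\le C\lambda^{\alpha-2}.
$$
Because $H^{\alpha-2}\subset L^\infty$,
$$
\|\nabla w\|_\infty\le C\|w\|_{\alpha-1}\le C\lambda^2,\qquad 
\|\Delta w\|_\infty\le C\|w\|_\alpha\le C\lambda .
$$
Hence
$$
\|\nabla\cdot(h\nabla w)\|\le\|\nabla h\|\,\|\nabla w\|_\infty+\|h\|\,\|\Delta w\|_\infty\le C\lambda^\alpha .
$$
The second identity in (10) completes the proof. ∎

**Proof of Lemma 4.2.** Write
$$
\mathrm{Alg}^\tau_\varepsilon w-\rho
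=R_\tau S_\varepsilon\big(f^{-1}L_{\bar a}w-T\rho\big)
+\big(R_\tau S_\varepsilon T\rho-R_\tau T\rho\big)
+\big(R_\tau T\rho-\rho\big).
$$
The operators $R_\tau$ and $S_\varepsilon$ are uniformly bounded on $L^2$. By Lemma 4.1, the first term has norm at most $C\lambda^\alpha$.

Since $\|\rho\|_\alpha\le C$, Lemmas 3.3 and 4.1 bound the second term by
$$
C(\varepsilon^\alpha+\varepsilon\lambda^{\alpha-1})\le C(\varepsilon^\alpha+\lambda^\alpha).
$$
Lemma 3.1 bounds the third by $Ce^{-\tau/2}$. ∎

**Proof of the inequality in Proposition 4.1.** If $w=0$, Lemma 4.1 gives $a=\bar a$. Otherwise take $\tau=\infty$. Lemmas 3.2 and 4.2 give
$$
\|a-\bar a\|\le C\|\rho\|\le C\big(\varepsilon^{-2}\|w\|+\varepsilon^\alpha+\|w\|^{\alpha/(\alpha+1)}\big).
$$
Choose $\varepsilon=c\|w\|^{1/(\alpha+2)}$. Since $\|w\|\le C$, a small $c$ ensures $\varepsilon\le\varepsilon_0$, and each term is at most $C\|w\|^{\alpha/(\alpha+2)}$. ∎

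## C Estimation Ability

The pilot relies on two standard results.

- A bounded subset of $H^{\alpha+1}(D)$ contains an $L^2$ $\eta$-net of itself whose cardinality $M$ satisfies $\log M\le C\eta^{-d/(\alpha+1)}$ [18].
- Consider least squares over $M$ functions $g_1,\dots,g_M$, using $m$ samples with standard Gaussian noise. Suppose that these functions and the regression function $u$ are bounded by a constant. Then the expected squared error, in $L^2$ of the design distribution, is at most $C\big(\min_j\|g_j-u\|^2+(1+\log M)/m\big)$ [19, Lemma 4].

By Lemma A.1, both apply to $\{u_a:a\in\mathcal F'\}$. Take a net with $\eta=n^{-(\alpha+1)/(2\alpha+d+2)}$, and let $\bar a\in\mathcal F'$ be the coefficient of the element selected by least squares on the first half. Since $\eta^{-d/(\alpha+1)}/n=\eta^2$, this proves (2).

**Proof of Theorem 5.1.** Condition on the first half of the sample. For $i\in I$,
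$$
\bar u(X_i)-Y_i=w(X_i)-\xi_i .
$$
The summands in (3) are therefore independent, with mean $\int_DK(x,y)w(y)\,dy=\mathrm{Alg}^\tau_\varepsilon w(x)$. The bias–variance decomposition gives
$$
\mathbb E\big[\|\hat\rho-\rho\|^2\,\big|\,\bar a\big]
\le\|\mathrm{Alg}^\tau_\varepsilon w-\rho\|^2
+\frac{1+\|w\|_\infty^2}{|I|}\,\|\mathrm{Alg}^\tau_\varepsilon\|_{\rm HS}^2 .
$$
We have $\hat a-a=\bar a(\hat\rho-\rho)$, and both $\bar a$ and $w$ are uniformly bounded. Lemmas 3.2 and 4.2 imply
$$
\mathbb E\|\hat a-a\|^2\le C\Big(e^{-\tau}+\varepsilon^{2\alpha}+\mathbb E\lambda^{2\alpha}+\frac{V(\varepsilon)}{n\varepsilon^{d+3}}\Big).
$$
By Jensen's inequality and (2),
$$
\mathbb E\lambda^{2\alpha}\le\big(\mathbb E\|w\|^2\big)^{\alpha/(\alpha+1)}\le Cn^{-2\alpha/(2\alpha+d+2)} .
$$
This proves the first statement.

For the rates, take $\tau=\log n$. Choose $\varepsilon^{2\alpha+d+3}=\log n/n$ for $\mathcal F$, and $\varepsilon^{2\alpha+d+3}=1/n$ for $\mathcal F_\gamma$. Then apply the bounds on $V$ from Lemma 3.2. The finitely many $n$ with $\varepsilon>\varepsilon_0$ are absorbed in the constants, since $\mathcal F$ is bounded. ∎

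## D Lower Bounds

Write $u_*=u_{a_*}$, which is smooth on $\bar D$. In this appendix, constants may also depend on $a_*$ and $U$. We construct the perturbations in one ball, count how many fit in $U$, and then control their interaction.

**Lemma D.1.** *Fix $c_0\in(0,1]$, and let $\varepsilon$ be sufficiently small. Suppose that $r=|\nabla u_*(x_0)|\ge\sqrt\varepsilon$ and that the ball of radius $c_0r$ about $x_0$ lies in $D$. Then there are at least $c(r/\varepsilon)^{d-1}$ smooth functions $\psi$, with disjoint compact supports in this ball, such that*
$$
\|\psi\|=1,\qquad \|\psi\|_s\le C\varepsilon^{-s}\quad(s=0,\dots,\alpha),\tag{11}
$$
$$
\Big|\int_D\psi\,\nabla u_*\cdot\nabla v\Big|\le C\varepsilon^2\|v\|_2\qquad\text{for all }v\in H^2(D).\tag{12}
$$
*The constants and the threshold for $\varepsilon$ may depend on $c_0$, but not on $x_0$.*

*Proof.* **Coordinates.** On $|z|<c_0$, consider the field $W(z)=\nabla u_*(x_0+rz)/r$. It satisfies $|W(0)|=1$. Its derivatives of each order are bounded uniformly in $x_0$, because $r\le C$.

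Identify $W(0)^\perp$ with $\mathbb R^{d-1}$. Let $\Psi(t,y)$ be the point reached from $y\in W(0)^\perp$ by following $W$ for time $t$. The matrix $\nabla\Psi(0)$ is orthogonal. By the inverse function theorem, there is a uniform $\ell\in(0,1)$ such that $\Psi$ is a diffeomorphism from $(-\ell,\ell)^d$ onto a subset of $\{|z|<c_0\}$. The derivatives of $\Psi$ and $\Psi^{-1}$ are uniformly bounded, and $J=|\det\nabla\Psi|\asymp1$.

In the coordinates $x=x_0+r\Psi(t,y)$,
$$
\nabla u_*\cdot\nabla_x=\partial_t,\qquad dx=r^dJ\,dt\,dy .
$$

**Construction.** Put $\sigma=\varepsilon/r$. Then $\sigma\le\sqrt\varepsilon\le\ell$ for small $\varepsilon$. The cube $(-\ell,\ell)^{d-1}$ contains at least $(\ell/\sigma)^{d-1}$ disjoint cubes $y_j+(0,\sigma)^{d-1}$. Fix nonzero functions $\chi\in C_c^\infty(-\ell,\ell)$ and $\varphi\in C_c^\infty((0,1)^{d-1})$, and define
$$
\tilde\psi(x)=\frac{\chi(t)}{J(t,y)}\,(\partial_1^2\varphi)\Big(\frac{y-y_j}{\sigma}\Big).
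$$
Let $E$ be the tube in $D$ corresponding to $(-\ell,\ell)\times(y_j+(0,\sigma)^{d-1})$. Then $\tilde\psi$ is supported in $E$, and
$$
|E|\asymp r\varepsilon^{d-1},\qquad \|\tilde\psi\|^2\asymp|E|,\qquad |\nabla^s\tilde\psi|\le C(r\sigma)^{-s}=C\varepsilon^{-s}.
$$
Thus $\psi=\tilde\psi/\|\tilde\psi\|$ satisfies (11).

**Cancellation.** Put $\tilde v(t,y)=v(x_0+r\Psi(t,y))$. Integrating by parts once in $t$ and twice in $y_1$ gives
$$
\int_D\tilde\psi\,\nabla u_*\cdot\nabla v\,dx
=-r^d\sigma^2\int\chi'(t)\,\varphi\Big(\frac{y-y_j}{\sigma}\Big)\,\partial_{y_1}^2\tilde v\,dt\,dy .
$$
By the chain rule, $|\partial_{y_1}^2\tilde v|\le C(r|\nabla v|+r^2|\nabla^2v|)$. Cauchy–Schwarz then gives
$$
\Big|\int_D\psi\,\nabla u_*\cdot\nabla v\Big|\le C\varepsilon^2\big(r^{-1}\|\nabla v\|_{L^2(E)}+\|v\|_2\big).
$$

Since $\varepsilon\le r^2$, we have $|E|\le Cr^{2d-1}$. Define $p$ by $1/p=1/2-1/(2d-1)$. For $d\ge2$, $p$ is finite and $H^1(D)\subset L^p(D)$. Hölder's inequality gives
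$$
\|\nabla v\|_{L^2(E)}\le|E|^{1/(2d-1)}\|\nabla v\|_{L^p(D)}\le Cr\|v\|_2 .
$$
This proves (12). ∎

**Lemma D.2.** *For small $\varepsilon$, there are $N\ge c\,\varepsilon^{1-d}$ functions in $C_c^\infty(U)$ with disjoint supports that satisfy (11) and (12). If $u_*$ has a ridge in $U$, one can take $N\ge c\,\varepsilon^{1-d}\log(1/\varepsilon)$.*

*Proof.* Since $f>0$, the gradient of $u_*$ is nonzero at some $x_0\in U$. Lemma D.1 at this fixed point, with small $c_0$, gives the first claim.

Now let $\Sigma\subset U$ be a small piece of a ridge, with unit normal $e$, and fix a compact patch $\Sigma'\subset\Sigma$ of positive area. On $\Sigma$, the Hessian of $u_*$ annihilates tangent vectors and has trace $-f/a_*$. It therefore equals $-(f/a_*)ee^\top$. Consequently, for some $s_1>0$,
$$
|\nabla u_*(y+se(y))|\asymp s\qquad(y\in\Sigma',\ 0<s\le s_1).
$$
Decrease $s_1$ so that each such point has distance exactly $s$ from $\Sigma$, and so that the ball of radius $s$ about it lies in $U$.

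Consider the scales $s=4^{-j}$ between $C_3\sqrt\varepsilon$ and $s_1$, where $C_3$ is large enough that $r\ge\sqrt\varepsilon$ at these points. There are at least $c\log(1/\varepsilon)$ such scales. At each scale, choose at least $cs^{1-d}$ points $y+se(y)$ at mutual distance at least $s$.

Choose $c_0$ so that $c_0r\le s/4$ at all the selected points. The balls of Lemma D.1 are then disjoint within each scale. They are also disjoint across scales, since their distances from $\Sigma$ lie in $[3s/4,5s/4]$. Each scale supplies at least
$$
cs^{1-d}(s/\varepsilon)^{d-1}=c\,\varepsilon^{1-d}
$$
functions. ∎

**Lemma D.3.** *Let $\psi_1,\dots,\psi_N\in C_c^\infty(U)$, $N\ge1$, have disjoint supports and satisfy (11) and (12) for some $\varepsilon\le1$. For $\omega\in\{0,1\}^N$, put*
$$
a_\omega=a_*+\eta\sum_j\omega_j\psi_j,\qquad \eta=c_2\,\varepsilon^\alpha/\sqrt N .
$$
*If $c_2\le1$ is sufficiently small, independently of $\varepsilon$ and $N$, then every $a_\omega$ lies in $\mathcal N$. If $\omega$ and $\omega'$ differ in one coordinate, then*
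$$
\|u_{a_{\omega'}}-u_{a_\omega}\|\le C\eta\,\varepsilon^2,
$$
*where $C$ does not depend on $c_2$.*

*Proof.* By (11) and disjointness,
$$
\|a_\omega-a_*\|_s\le Cc_2\,\varepsilon^{\alpha-s},\qquad s=0,\dots,\alpha .
$$
The case $s=\alpha$ and Sobolev embedding show that $a_\omega\in\mathcal N$ for small $c_2$.

Write $u_\omega=u_{a_\omega}$. We have
$$
L_{a_\omega}(u_\omega-u_*)=\nabla\cdot((a_\omega-a_*)\nabla u_*).
$$
Lemma A.1(1), with $s=\alpha-2$, gives
$$
\|\nabla(u_\omega-u_*)\|_\infty\le C\|u_\omega-u_*\|_{\alpha-1}\le C\|a_\omega-a_*\|_{\alpha-2}\le C\varepsilon^2 .\tag{13}
$$

Suppose that $a_{\omega'}=a_\omega+\eta\psi_j$, and let $z=u_{\omega'}-u_\omega$. Then
$$
L_{a_\omega}z=\eta\,\nabla\cdot(\psi_j\nabla u_{\omega'}).
$$
Let $v\in H_0^1$ solve $L_{a_\omega}v=z$, so that $\|v\|_2\le C\|z\|$. By symmetry of $L_{a_\omega}$,
$$
\|z\|^2=-\eta\int_D\psi_j\nabla u_*\cdot\nabla v-\eta\int_D\psi_j\nabla(u_{\omega'}-u_*)\cdot\nabla v .
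$$
Bound the first integral by (12) and the second by (13). This gives $\|z\|^2\le C\eta\varepsilon^2\|z\|$. ∎

**Proof of Theorem 6.1.** Let $\Lambda=1$ in the general case and $\Lambda=\log n$ in the ridge case. Choose $\varepsilon$ by $\varepsilon^{2\alpha+d+3}=\Lambda/n$. For large $n$, Lemma D.2 supplies $N\ge c\Lambda\varepsilon^{1-d}$ functions.

Let $P_\omega$ be the law of the sample under the coefficient $a_\omega$ of Lemma D.3. If $\omega$ and $\omega'$ differ in one coordinate, then
$$
\mathrm{KL}(P_\omega,P_{\omega'})=\frac n2\|u_\omega-u_{\omega'}\|^2
\le Cc_2^2\,\frac{n\varepsilon^{2\alpha+4}}{N}\le Cc_2^2 .
$$
Choose $c_2$ so that this is at most $1/2$. By Pinsker's inequality, such pairs of laws have total variation distance at most $1/2$. Under this condition, Assouad's lemma [20, Theorem 2.12] states that every estimator of $\omega$ has expected Hamming error at least $N/4$ for some $\omega$.

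Given any estimator $\hat a$, set $\hat\omega_j=\mathbf 1\{\langle\hat a-a_*,\psi_j\rangle>\eta/2\}$. The $\psi_j$ are orthonormal, so Bessel's inequality gives
$$
\|\hat a-a_\omega\|^2\ge\frac{\eta^2}{4}\,\#\{j:\hat\omega_j\ne\omega_j\}.
$$
Therefore
$$
\mathfrak M_n(\mathcal N)^2\ge\frac{N\eta^2}{16}=\frac{c_2^2}{16}\,\varepsilon^{2\alpha}=\frac{c_2^2}{16}\Big(\frac\Lambda n\Big)^{2\beta}.\qquad∎
$$

**Proof of sharpness in Proposition 4.1.** Apply Lemmas D.2 and D.3 with $a_*\equiv1$, keeping a single function $\psi_1$. This gives two coefficients in $\mathcal F$ at distance $c_2\varepsilon^\alpha$, whose solutions are at distance at most $C\varepsilon^{\alpha+2}$. Letting $\varepsilon\to0$ rules out every exponent larger than $\alpha/(\alpha+2)$. ∎
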